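# LQG Graphon Mean Field Games: Short Proofs of the Subspace Decomposition and Convergence Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of two theorems of Gao, Caines and Huang on linear quadratic Gaussian graphon mean field games (LQG-GMFG), under their original hypotheses. The first theorem states that if the decoupling operator Riccati equation has a unique mild solution, then this solution splits along the kernel of the graphon and its orthogonal complement. It is derived here from two algebraic identities. The second states that, under a uniform contraction condition, finite network mean fields approach the graphon mean field at least as fast as the graphons (in operator norm) and the initial conditions converge. It is derived by one subtraction from the estimate that gives existence. The solvability results linking these hypotheses are also reproved.

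*Index Terms:* Mean field games, graphons, operator Riccati equations, forward-backward equations.

## I. Introduction

Strategic interaction among many agents often takes place over a large heterogeneous network. Graphon mean field games [2] model this situation by replacing the network with a graph limit [3]. In the LQG case, Gao, Caines and Huang [1] describe the equilibrium by linear forward-backward equations on $(L^2[0,1])^n$ and prove two theorems about them. The subspace decomposition theorem [1, Thm. 1] reduces the associated Riccati equation to the orthogonal complement of the kernel of the graphon, in the spirit of earlier work on graphon control [4]. The convergence theorem [1, Thm. 2] justifies the passage from networks to graphons. Either may be regarded as the main theorem of [1], so both are proved here. No result of [1] is used.

The proof of the decomposition in [1] starts from the assertion that two subspaces are invariant under the right-hand side of the Riccati equation, evaluated at the unknown solution. This assertion is equivalent to their invariance under the solution itself, and it is not argued there. Xu, Gou and Huang [5, Prop. 4.2] treat a symmetric analogue with scalar states. They build a candidate solution as an eigenfunction series, justify it by comparison and dominated convergence, and appeal to uniqueness.

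The proof of convergence in [1] compares the evolution operators of two graphons, then their fixed point maps, and then the fixed points. For related stochastic forward-backward systems, dependence on the graphon is studied in [6], [7].

Our proofs rest on the fact that the graphon occurs in a single term of each system, and occurs there linearly. The paper contributes:

- a proof of the decomposition theorem, assuming a unique mild Riccati solution, that needs no invariance argument, differentiation, eigenfunctions or estimates (Section IV-B, which can be read directly after Section II);
- a proof of the convergence theorem, under the uniform contraction condition, that compares neither evolution operators nor fixed point maps and gives a bound for every network size (Sections III and V);
- a direct proof that the contraction condition implies unique solvability of the Riccati equation (Section IV-A).

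The tools are classical. Verifying a candidate and invoking uniqueness is also the pattern of [5]. The saving here comes from taking the candidate to be a compression of the given solution. Applying a stability estimate to a residual is the usual consistency and stability argument of numerical analysis [8]. An estimate for forced graphon forward-backward equations, under a monotonicity condition, appears in [9, Lem. 4.4]. Section IV-A uses Radon's linearization of Riccati equations (see [10]) and the standard affine decoupling (see [11]).

*Notation:* Let $\mathcal H=(L^2[0,1])^n$, with norm $\|\cdot\|_2$, and let $\mathcal L(\mathcal H)$ be its algebra of bounded operators, with norm $\|\cdot\|_{\rm op}$ and identity $\mathbb I$. For a continuous $\mathcal H$-valued function on a compact interval, $\|\mathbf v\|_C=\sup_t\|\mathbf v(t)\|_2$. The set of symmetric measurable kernels $[0,1]^2\to[-c,c]$ is $\mathcal W_c$. An $n\times n$ matrix acts on $\mathcal H$ pointwise, and an operator on $L^2[0,1]$ acts on $\mathcal H$ component-wise. **These two actions commute**, and we use this without comment. Results of [1] are numbered as in its arXiv text with the convergence appendix.

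## II. Preliminaries

### A. Graphon Operators and Linear Systems

A graphon $\mathbf M\in\mathcal W_c$ defines a compact self-adjoint integral operator on $L^2[0,1]$ with $\|\mathbf M\|_{\rm op}\le c$. Its *characterizing invariant subspace* is $\mathcal S=(\ker\mathbf M)^\perp$. Let $\mathbb E$ be the orthogonal projection onto $\mathcal S$, and let $\mathbb E^\perp=\mathbb I-\mathbb E$. By definition $\mathbf M\mathbb E^\perp=0$, so self-adjointness gives

$$
\mathbf M\mathbb E^\perp=\mathbb E^\perp\mathbf M=0,\qquad \mathbf M=\mathbb E\mathbf M\mathbb E. \tag{1}
$$

We use the elementary theory of $\dot x=\mathbb A(t)x+u(t)$ in a Banach space, where $\mathbb A(\cdot)$ is a norm-continuous family of bounded operators and $u$ is continuous [12, Sec. 5.1]. A value prescribed at one time determines a unique $C^1$ solution on $[0,T]$, given by variation of constants. The evolution operator is norm continuous and bounded by $\exp\int_0^T\|\mathbb A(t)\|\,dt$.

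### B. The Forward-Backward Equations

Fix continuous functions $A_c,D,K,V:[0,T]\to\mathbb R^{n\times n}$ and a matrix $G\in\mathbb R^{n\times n}$. For $t_0\in[0,T)$ consider

$$
\begin{aligned}
\dot{\mathbf z}&=A_c\mathbf z+\mathbf M(D\mathbf z-K\mathbf s)+\mathbf a, &\qquad \mathbf z(t_0)&=\xi,\\
\dot{\mathbf s}&=-A_c^\top\mathbf s+V\mathbf z+\mathbf b, &\qquad \mathbf s(T)&=G\mathbf z(T)+\mathbf g .
\end{aligned} \tag{2}
$$

The *data* are $d=(\xi,\mathbf a,\mathbf b,\mathbf g)$, with $\xi,\mathbf g\in\mathcal H$ and $\mathbf a,\mathbf b\in C([t_0,T];\mathcal H)$. Put

$$|d|=\|\xi\|_2+\|\mathbf a\|_C+\|\mathbf b\|_C+\|\mathbf g\|_2.$$

Solutions are classical, that is, $C^1$, and $t_0=0$ unless stated otherwise.

In terms of the game parameters of [1] and the solution $\Pi_t$ of the individual agent's matrix Riccati equation, the LQG-GMFG equations are the case

$$
\begin{gathered}
K=BR^{-1}B^\top,\quad A_c=A-K\Pi_t,\quad V=QH-\Pi_tD,\quad G=Q_TH,\\
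\mathbf a=0,\qquad \mathbf b=QH\eta\mathbf 1,\qquad \mathbf g=Q_TH\eta\mathbf 1,
\end{gathered}
$$

where $\mathbf 1$ is the constant function one. The equations of an $N$-node network are the same, with a step function graphon $\mathbf M^{[N]}\in\mathcal W_c$ in place of $\mathbf M$ and with their own initial value. The special form of the coefficients is never needed below.

Let $\phi_1^{\mathbf M}$ and $\phi_2$ be the evolution operators of $A_c+D\mathbf M$ and $-A_c^\top$. The contraction constant of [1] is

$$
\begin{aligned}
\mathrm L_0(\mathbf M)={}&\sup_{t\in[0,T]}\int_0^t\!\!\int_\tau^T\big\|\phi_1^{\mathbf M}(t,\tau)K(\tau)\mathbf M\phi_2(\tau,q)V(q)\big\|_{\rm op}\,dq\,d\tau\\
&+\sup_{t\in[0,T]}\int_0^t\big\|\phi_1^{\mathbf M}(t,\tau)K(\tau)\mathbf M\phi_2(\tau,T)G\big\|_{\rm op}\,d\tau .
\end{aligned}
$$

### C. The Operator Riccati Equation

For $\mathbb F\in\mathcal L(\mathcal H)$ write, suppressing the time argument,

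$$
\Theta(\mathbb F)=A_c^\top\mathbb F+\mathbb FA_c+\mathbb F\mathbf M(D-K\mathbb F).
$$

The non-symmetric operator Riccati equation of [1] is

$$
-\dot{\mathbb P}=\Theta(\mathbb P)-V,\qquad \mathbb P(T)=G. \tag{3}
$$

A *mild solution* is a strongly continuous map $\mathbb P:[0,T]\to\mathcal L(\mathcal H)$ that satisfies the integrated equation on every vector:

$$
\mathbb P(t)\mathbf v=G\mathbf v+\int_t^T\big(\Theta(\mathbb P)-V\big)(\tau)\,\mathbf v\,d\tau,\qquad \mathbf v\in\mathcal H. \tag{4}
$$

The term has the same meaning for equation (9) below. As in [1], we name the following hypothesis.

**(A1)** Equation (3) has exactly one mild solution.

## III. Existence, Uniqueness and Stability

The next lemma is the contraction argument of [1, Lem. 4], carried out for arbitrary data. Allowing the forcing term $\mathbf a$ costs nothing, and it removes the need for a separate perturbation analysis later.

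**Lemma 1 (Solvability with Arbitrary Data).** *Let $\mathbf M\in\mathcal W_c$ satisfy $\mathrm L_0(\mathbf M)<1$. For every $t_0\in[0,T)$ and all data $d$, system (2) has a unique solution, and*

$$
\|\mathbf z\|_C+\|\mathbf s\|_C\le\frac{\kappa\,|d|}{1-\mathrm L_0(\mathbf M)}, \tag{5}
$$

*where $\kappa$ depends only on $T$, $c$ and the matrix coefficients.*

*Proof.* By variation of constants, (2) is equivalent to the following equations for continuous $\mathbf z$ and $\mathbf s$:

$$
\mathbf z(t)=\phi_1^{\mathbf M}(t,t_0)\xi+\int_{t_0}^t\phi_1^{\mathbf M}(t,\tau)(\mathbf a-K\mathbf M\mathbf s)(\tau)\,d\tau, \tag{6}
$$

$$
\mathbf s(\tau)=\phi_2(\tau,T)\big(G\mathbf z(T)+\mathbf g\big)-\int_\tau^T\phi_2(\tau,q)(V\mathbf z+\mathbf b)(q)\,dq. \tag{7}
$$

Inserting (7) into (6) gives $\mathbf z=\Lambda\mathbf z+\mathbf h$ in $C([t_0,T];\mathcal H)$. Here $\Lambda\mathbf z$ consists of the two terms containing $V\mathbf z$ and $G\mathbf z(T)$, and $\mathbf h$ consists of the terms containing the data. The two summands of $\mathrm L_0(\mathbf M)$ bound the two terms of $\Lambda$, so $\|\Lambda\|\le\mathrm L_0(\mathbf M)<1$. Hence $\mathbf z=\sum_{k\ge0}\Lambda^k\mathbf h$ is the only solution, and $\|\mathbf z\|_C\le\|\mathbf h\|_C/(1-\mathrm L_0(\mathbf M))$.

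Both evolution operators are bounded by $\exp\int_0^T(\|A_c\|+c\|D\|)\,dt$. Therefore $\|\mathbf h\|_C\le\kappa_1|d|$ and $\|\mathbf s\|_C\le\kappa_1(\|\mathbf z\|_C+|d|)$, with $\kappa_1$ depending only on $T$, $c$ and the coefficients. This gives (5) with $\kappa=\kappa_1(2+\kappa_1)$. ∎

## IV. Solutions via the Operator Riccati Equation

### A. Sufficient Conditions for Solvability

The two propositions here are [1, Props. 6 and 7]. They place (A1) in context and are not used in the proof of either theorem.

Every mild solution of (3) is bounded in norm, by the uniform boundedness principle. By (4) it is then Lipschitz in norm. The integrand in (4) is thus norm continuous, so the solution is $C^1$ in norm.

**Proposition 1.** *Under (A1), system (2) has a unique solution for all data.*

*Proof.* By (3), the invertible substitution $\mathbf e=\mathbf s-\mathbb P\mathbf z$ turns (2) into

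$$
\begin{aligned}
\dot{\mathbf e}&=(\mathbb P\mathbf MK-A_c^\top)\mathbf e+\mathbf b-\mathbb P\mathbf a,& \mathbf e(T)&=\mathbf g,\\
\dot{\mathbf z}&=\big(A_c+\mathbf M(D-K\mathbb P)\big)\mathbf z-\mathbf MK\mathbf e+\mathbf a,& \mathbf z(t_0)&=\xi .
\end{aligned}
$$

The first linear equation determines $\mathbf e$, and the second then determines $\mathbf z$. ∎

**Proposition 2.** *The condition $\mathrm L_0(\mathbf M)<1$ implies (A1).*

*Proof.* Let $\mathbb X,\mathbb Y:[0,T]\to\mathcal L(\mathcal H)$ solve the linear terminal value problem

$$
\dot{\mathbb X}=A_c\mathbb X+\mathbf M(D\mathbb X-K\mathbb Y),\quad
\dot{\mathbb Y}=-A_c^\top\mathbb Y+V\mathbb X,\quad
\mathbb X(T)=\mathbb I,\quad \mathbb Y(T)=G .
$$

The solutions of (2) with data $(\xi,0,0,0)$ are exactly the pairs $(\mathbb X\mathbf v,\mathbb Y\mathbf v)$ with $\mathbb X(t_0)\mathbf v=\xi$, where $\mathbf v=\mathbf z(T)$. Lemma 1 therefore says that every $\mathbb X(t_0)$ has a bounded inverse. The function $\mathbb P=\mathbb Y\mathbb X^{-1}$ satisfies $\mathbb P(T)=G$ and

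$$
\dot{\mathbb P}=(\dot{\mathbb Y}-\mathbb P\dot{\mathbb X})\mathbb X^{-1}=V-\Theta(\mathbb P).
$$

Uniqueness follows from Grönwall's inequality, since mild solutions are $C^1$ in norm and $\Theta$ is Lipschitz on bounded sets, uniformly in $t$. ∎

### B. Subspace Decomposition

Let $P^\perp$ be the solution of the linear $n\times n$ matrix equation

$$
-\dot P^\perp=A_c^\top P^\perp+P^\perp A_c-V,\qquad P^\perp(T)=G, \tag{8}
$$

and consider the reduced Riccati equation

$$
-\dot{\bar{\mathbb P}}=\Theta(\bar{\mathbb P})-V\mathbb E,\qquad \bar{\mathbb P}(T)=G\mathbb E. \tag{9}
$$

**Theorem 1 (Subspace Decomposition; [1, Thm. 1]).** *Assume (A1), and let $\mathbb P$ be the mild solution of (3). Then $\bar{\mathbb P}=\mathbb E\mathbb P\mathbb E$ is the unique mild solution of (9), and*

$$
\mathbb P(t)=P^\perp(t)\mathbb E^\perp+\bar{\mathbb P}(t),\qquad t\in[0,T]. \tag{10}
$$

*Proof.* For every operator $\mathbb F$ and every matrix $p$,

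$$
\mathbb E\,\Theta(\mathbb F)\,\mathbb E=\Theta(\mathbb E\mathbb F\mathbb E), \tag{11}
$$

$$
\Theta(\mathbb F+p\mathbb E^\perp)=\Theta(\mathbb F)+(A_c^\top p+pA_c)\mathbb E^\perp. \tag{12}
$$

Indeed, (11) follows on writing $\mathbf M=\mathbb E\mathbf M\mathbb E$ in the last term of $\Theta$. Identity (12) holds because $\mathbf M\mathbb E^\perp=\mathbb E^\perp\mathbf M=0$, so that adding $p\mathbb E^\perp$ leaves this term unchanged.

Multiply the integrated form of (3) on the left and right by $\mathbb E$. By (11), $\mathbb E\mathbb P\mathbb E$ is a mild solution of (9).

Now let $\bar{\mathbb P}$ be any mild solution of (9). Multiply (8) by $\mathbb E^\perp$ and add it to (9), both in integrated form. By (12), $P^\perp\mathbb E^\perp+\bar{\mathbb P}$ is a mild solution of (3), so it equals $\mathbb P$ by (A1). This proves (10) and determines $\bar{\mathbb P}$ uniquely. ∎

**Remark 1.** This is the full statement in [1]. By (10), the subspaces $\mathcal S^n$ and $(\mathcal S^\perp)^n$ are invariant under $\mathbb P(t)$, and $\bar{\mathbb P}(t)$ agrees with $\mathbb P(t)$ on the first and vanishes on the second. Thus $\bar{\mathbb P}(t)$ is the "$\mathcal S^n$-equivalent operator" of [1]. There (9) is written with $A_c\mathbb E$ in place of $A_c$, which makes no difference for operators on $\mathcal S^n$. The terminal value in (8) is misprinted there as $\gamma Q_T$. The value that matches (3) is $G=Q_TH$.

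For completeness we add the spectral form, which is stated without proof in [1, Cor. 1]. Let $\{\mathbf f_\ell\}$ be an orthonormal basis of $\mathcal S$ with $\mathbf M\mathbf f_\ell=\lambda_\ell\mathbf f_\ell$, and let $\mathbb E_\ell$ be the orthogonal projection onto $\operatorname{span}(\mathbf f_\ell)$.

**Corollary 1 (Spectral Decomposition).** *Under (A1),*

$$\mathbb P(t)=P^\perp(t)\mathbb E^\perp+\sum_\ell\bar P^\ell(t)\mathbb E_\ell,$$

*where the series converges strongly and the $n\times n$ matrices $\bar P^\ell$ solve*

$$
-\dot{\bar P}^\ell=A_c^\top\bar P^\ell+\bar P^\ell A_c+\lambda_\ell\bar P^\ell(D-K\bar P^\ell)-V,\qquad \bar P^\ell(T)=G .
$$

*Proof.* We use the familiar symmetry argument. The involution $\mathbb J=\mathbb I-2\mathbb E_\ell$ commutes with all coefficients of (3). Hence $\mathbb J\mathbb P\mathbb J$ is a mild solution, and it equals $\mathbb P$. So $\mathbb P$ commutes with $\mathbb E_\ell$, and (3) restricts to $\{v\mathbf f_\ell:v\in\mathbb R^n\}$, on which $\mathbf M$ acts as $\lambda_\ell$. This restriction is the stated matrix equation. Finally, $\bar{\mathbb P}=\mathbb P\mathbb E$, and $\mathbb E=\sum_\ell\mathbb E_\ell$ strongly. ∎

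## V. Convergence Analysis

Let $\mathbf M,\mathbf M^{[N]}\in\mathcal W_c$. The *limit problem* is (2) with graphon $\mathbf M$ and data $(\xi,0,\mathbf b,\mathbf g)$. The *$N$th network problem* is (2) with graphon $\mathbf M^{[N]}$ and data $(\xi^{[N]},0,\mathbf b,\mathbf g)$. Put

$$
\varepsilon_N=\max\big(\|\mathbf M^{[N]}-\mathbf M\|_{\rm op},\ \|\xi^{[N]}-\xi\|_2\big).
$$

**Theorem 2 (Network Mean Field to Graphon Mean Field; [1, Thm. 2]).** *Suppose that $\mathrm L_0(\mathbf M)\le c_0$ and $\mathrm L_0(\mathbf M^{[N]})\le c_0$ for all $N$, where $c_0<1$. Then the limit problem and the network problems have unique classical solutions $(\mathbf z,\mathbf s)$ and $(\mathbf z^{[N]},\mathbf s^{[N]})$. For every $N$,*

$$
\|\mathbf z^{[N]}-\mathbf z\|_C+\|\mathbf s^{[N]}-\mathbf s\|_C\le\frac{\kappa\,\big(1+\|D\mathbf z-K\mathbf s\|_C\big)}{1-c_0}\,\varepsilon_N. \tag{13}
$$

*In particular, both errors are $O(\varepsilon_N)$, and they tend to zero if $\varepsilon_N\to0$.*

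*Proof.* Lemma 1 gives existence and uniqueness. Subtracting the two systems shows that $(\mathbf z^{[N]}-\mathbf z,\ \mathbf s^{[N]}-\mathbf s)$ solves (2) with graphon $\mathbf M^{[N]}$ and data

$$
\big(\xi^{[N]}-\xi,\ \ (\mathbf M^{[N]}-\mathbf M)(D\mathbf z-K\mathbf s),\ \ 0,\ \ 0\big). \tag{14}
$$

Estimate (5) for these data gives (13), in which the factor multiplying $\varepsilon_N$ does not depend on $N$. ∎

**Remark 2.** In the game, $\mathbf M^{[N]}$ and the data of the $N$th problem are step functions on the uniform $N$-partition. Averaging over the cells commutes with $\mathbf M^{[N]}$ and fixes the data, so by uniqueness it fixes the solution. Hence the solution is also a step function, as in [1].

## VI. Discussion

The table lists the steps of the original arguments that are no longer needed.

| Result | Steps in [1] | Replaced by |
|---|---|---|
| Theorem 1 | Invariance of two subspaces along the unknown solution; strong differentiability; splitting of the differentiated equation | Identities (11) and (12), with invariance as a consequence |
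| Theorem 2 | A Grönwall comparison of $\phi_1^{\mathbf M}$ and $\phi_1^{\mathbf M^{[N]}}$; a term-by-term comparison of two fixed point maps; perturbation of the fixed point | The subtraction (14) |
| Proposition 2 | Local existence; a maximal interval; a blow-up contradiction modelled on [13] | The formula $\mathbb P=\mathbb Y\mathbb X^{-1}$ |

The subtraction (14) also shows that contraction serves only to supply a stability estimate. For large $N$, a weaker hypothesis supplies one. The following supplement uses the Fredholm alternative: if $\mathbb T$ is a compact operator on a Banach space and $\mathbb I-\mathbb T$ is injective, then $\mathbb I-\mathbb T$ has a bounded inverse [14, Thm. 6.6].

**Proposition 3 (Convergence without Contraction).** *Suppose that the limit problem has exactly one solution and that $\varepsilon_N\to0$. Then for all sufficiently large $N$ the network problem has exactly one solution, and*

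$$\|\mathbf z^{[N]}-\mathbf z\|_C+\|\mathbf s^{[N]}-\mathbf s\|_C=O(\varepsilon_N).$$

*Proof.* Since $\mathrm L_0(0)=0$, Lemma 1 gives a bounded linear solution map $d\mapsto\mathcal Rd$ for the zero graphon. For $\mathbf w=(\mathbf w_1,\mathbf w_2)\in C([0,T];\mathcal H)^2$ put

$$\mathbb T_{\mathbf M}\mathbf w=\mathcal R\big(0,\mathbf M(D\mathbf w_1-K\mathbf w_2),0,0\big).$$

Then $\mathbf w$ solves (2) if and only if $(\mathbb I-\mathbb T_{\mathbf M})\mathbf w=\mathcal Rd$.

Because $\phi_1^0$ is a matrix, the first component of $\mathbb T_{\mathbf M}\mathbf w$ is

$$t\mapsto\mathbf M\int_0^t\phi_1^0(t,\tau)(D\mathbf w_1-K\mathbf w_2)(\tau)\,d\tau.$$

For $\mathbf w$ in the unit ball, these functions are uniformly Lipschitz. They take values in one compact set, since $\mathbf M$ is compact. By (7), the second component is a bounded linear function of the first. The Arzelà–Ascoli theorem thus shows that $\mathbb T_{\mathbf M}$ is compact.

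By hypothesis $\mathbb I-\mathbb T_{\mathbf M}$ is injective, so it has a bounded inverse. Since $\|\mathbb T_{\mathbf M^{[N]}}-\mathbb T_{\mathbf M}\|=O(\varepsilon_N)$, a Neumann series gives uniformly bounded inverses of $\mathbb I-\mathbb T_{\mathbf M^{[N]}}$ for large $N$. This proves unique solvability, and applying the uniform bound to the data (14) gives the rate. ∎

By Proposition 1, the hypothesis on the limit problem holds in particular under (A1).

## VII. Conclusion

Under the hypotheses of [1], the subspace decomposition follows by compressing the Riccati solution and invoking uniqueness. The convergence theorem follows by treating the change of graphon as a forcing term. Both results concern the deterministic equations for infinite nodal populations. The finite population estimate [1, Thm. 3] is not treated here.
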